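\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{claim}[lem]{Claim}
\newtheorem{fact}[lem]{Fact}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}[lem]{Remark}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hy}{\hat{y}}
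\newcommand{\hh}{\hat{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\herr}{\widehat{\mathsf{err}}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\hdis}{\widehat{\mathsf{dis}}}
\newcommand{\vc}{\mathsf{VC}}
\newcommand{\pcqr}{\mathsf{PCQR}}
\newcommand{\hpv}{h_{\mathsf{priv}}}
\newcommand{\Apure}{\cA_{\mathsf{Pure}}}
\newcommand{\Afirst}{\cA_{\mathsf{First}}}
\newcommand{\Aall}{\cA_{\mathsf{All}}}

\title{Answering Any Number of Classification Queries with Pure Differential Privacy and Nearly Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many labeled examples are needed to answer an online stream of classification queries under differential privacy in the agnostic PAC model. For a class of VC-dimension $d$, Nandi and Bassily \cite{NB20} obtained excess error $\alpha$ and $(\eps,\delta)$-differential privacy, with $\delta>0$, from $\tO\big(\frac{d}{\eps\alpha^2}+\frac{d^{3/2}}{\eps\alpha}\big)$ examples.

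We show that $\tO\big(\frac{d}{\alpha^2}+\frac{d}{\eps\alpha}\big)$ examples suffice for any number of queries, over any domain, with \emph{pure} differential privacy ($\delta=0$). The bound is optimal in $d$, $\alpha$ and $\eps$ simultaneously, up to polylogarithmic factors. Thus a whole stream of queries under pure privacy costs about as much as a single query under approximate privacy. The main tool is a generic online reduction. It takes a prediction rule whose likelihood is stable under deletions on typical runs, and produces an algorithm that is purely private on every input.
\end{abstract}

\section{Introduction}

We consider the private release of classification queries. A curator holds a private sample $S$ of $n$ independent examples from an unknown distribution $\cD$ over $\cX\times\{0,1\}$, and knows a class $\cH\subseteq\{0,1\}^{\cX}$ of VC-dimension $d$. Public queries $\tx_1,\tx_2,\ldots$ are drawn independently from the marginal $\cD_\cX$, and each must be labeled before the next one is seen. The whole sequence of answers must be differentially private with respect to $S$, whatever the queries are. The fraction of wrong answers should exceed the best error in $\cH$ by at most $\alpha$.

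The problem is of interest because publishing a classifier can be impossible. Even thresholds on the real line have no private PAC learner \cite{BNSV15,ALMM19}, whereas queries can be answered privately for every VC class \cite{DF18,BTT18}.

Building on \cite{BTT18}, Nandi and Bassily \cite{NB20} answered $m$ queries with $\tO\big(\frac{d}{\eps\alpha^2}\max(1,\sqrt m\,\alpha^{3/2})\big)$ examples, and any number of queries with $\tO\big(\frac{d}{\eps\alpha^2}\max(1,\sqrt d\,\alpha)\big)$ examples. Their algorithm pays for about $d$ difficult queries by advanced composition. This step causes the extra factor $\sqrt d$, and it requires $\delta>0$. We remove both limitations.

\subsection*{Main results}

\begin{itemize}[leftmargin=*]
\item We give an $(\eps,0)$-differentially private algorithm that answers any number of queries with excess error $\alpha$ and confidence $1-\beta$, using
\[
n=O\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d}{\eps\alpha}\,\mathrm{polylog}\frac{d}{\alpha\beta}\right)
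\]
examples (Theorem~\ref{thm:main}). The bound does not depend on the number of queries or on the domain, which may be infinite.

\item The guarantee is stronger than that of \cite{NB20} in three ways.
\begin{itemize}[leftmargin=*]
\item Privacy is pure.
\item The dependence on $d$ falls from $d^{3/2}$ to nearly linear, and the term $d/\alpha^2$ has no factor $1/\eps$.
\item The bound is nearly optimal for all $d$, $\alpha$ and $\eps$, even among algorithms that are allowed $\delta>0$ (Proposition~\ref{prop:lower}). Near-optimality was shown in \cite{NB20} for $\eps=\Theta(1)$ and $\alpha=O(1/\sqrt d)$.
\end{itemize}

\item We give a generic reduction from deletion stability on typical runs to pure privacy on all runs (Lemma~\ref{lem:pure}). It works online and uses nothing about $\cH$.
\end{itemize}
These results concern sample complexity only. The algorithm is not computationally efficient, and the power of the logarithm, which we have not optimized, is large.

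\paragraph{Techniques:} After $M\approx d/\alpha$ queries, the queries themselves supply enough public data to learn a classifier privately, as in \cite{NB20}. The task is therefore to answer the first $M$. We begin with a non-private rule that minimizes a regularized empirical loss over the convex hull of $\cH$. The regularizer is summed over the queries seen so far and over a set of private unlabeled points. Strong convexity and exchangeability show that, on a typical run, any $c$ deletions change the log-likelihood of the \emph{entire} answer sequence by a small multiple of $c$.

On an atypical run the algorithm may have to stop, and under pure privacy the stopping time must be protected too. We arrange the rounds in a binary tree. At each node the algorithm halts with the probability needed to make its log-likelihood Lipschitz under deletions. We prove that this probability changes by at most a constant factor when an arbitrary record is inserted. This gives a one-sided privacy guarantee, and random subsampling makes it two-sided.

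\subsection*{Related work}

The closest works are \cite{BTT18,NB20}. Yan \cite{Yan26} lists $d^{3/2}$ as the known bound for i.i.d.\ online queries and raises the prospect of reducing it to $\tO(d)$. Our theorem achieves this, with $\delta=0$. The results of \cite{Yan26} concern adversarial queries under approximate privacy, for example $\tO(d^{3.5}\log^{3.5}m)$ examples against an oblivious adversary. We make no accuracy claim in that model.

For a \emph{single} query, Dwork and Feldman \cite{DF18} showed that $\tilde\Theta(d/(\eps\alpha))$ examples are necessary and sufficient in the realizable case. After work of Dagan and Feldman \cite{DaF20}, Li, Wang and Ye \cite{LWY25} obtained $\tO(d/\alpha^2+d/(\eps\alpha))$ in the agnostic case. Our reduction from the agnostic to the realizable setting is theirs; it refines the relabeling method of \cite{BNS15}. The removal of $1/\eps$ from the first term is due to their technique. What is new here is that the single-query bound can be kept for the whole stream, under pure privacy.

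The known general routes to pure privacy do not give this. Mixing the output with a uniform string (see \cite{LWMW25}) requires $\delta$ to be exponentially small in $M$, so the factors $\log(1/\delta)$ become polynomial in $d/\alpha$. The extension theorem of Borgs, Chayes, Smith and Zadik \cite{BCSZ18} takes a lower envelope of output probabilities and normalizes it, which here would require knowing all queries in advance. Our reduction can be seen as an online counterpart of their construction.

\paragraph{Other related works:} Naor, Nissim, Stemmer and Yan \cite{NNSY23} also protect the queries, under approximate privacy and with a sample quadratic in $d$. Several of our ingredients come from elsewhere. Ghazi et al.\ \cite{GKKMS24} observed that subsampling turns one-sided privacy into ordinary privacy. Searching for a large stable subset of the data is the idea behind deletion-based forms of propose-test-release \cite{DL09,KL23,LRSS25}. Dyadic intervals are used in continual release \cite{DNPR10} and in strongly adaptive online learning \cite{DGS15}. Our prediction rule combines stability from regularization \cite{BE02}, averaging over blocks \cite{NRS07}, and the device of including the current query in the regularizer \cite{Vov01,AW01}. Its analysis uses the reverse martingale argument of Aden-Ali et al.\ \cite{ACSZ23}.

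\section{Preliminaries}

\paragraph{Notation:} Throughout, $d=\vc(\cH)\ge1$, $[k]=\{1,\ldots,k\}$ and $z_+=\max(z,0)$. Sums over multisets count multiplicities. We write $\Pi_\cH(V)$ for the set of dichotomies that $\cH$ induces on $V$. By Sauer's lemma, $|\Pi_\cH(V)|\le(|V|+1)^d$. We make the usual measurability assumptions on $\cH$.

\paragraph{Error and disagreement:} Let $\err(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$ and $\dis(h,h')=\Pr_{x\sim\cD_\cX}[h(x)\ne h'(x)]$. Their empirical versions are $\herr(h;S)$ and $\hdis(h,h';V)$. Let $\gamma=\inf_{h\in\cH}\err(h)$. A multiset $V$ of points is \emph{$a$-faithful} if, for all $h,h'\in\cH$,
\[
\hdis(h,h';V)\le2\,\dis(h,h')+a\qquad\text{and}\qquad \dis(h,h')\le2\,\hdis(h,h';V)+a .
\]

\begin{fact}[Uniform convergence; see \cite{LLS01,SSBD14}]\label{fact:uc}
There is an absolute constant $c_0\ge1$ such that, for $a,b\in(0,1/2)$, each of the following holds with probability at least $1-b$.
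\begin{enumerate}[label=(\roman*),nosep]
\item An i.i.d.\ sample $S$ from $\cD$ of size at least $c_0(d+\ln(1/b))/a^2$ satisfies $|\herr(h;S)-\err(h)|\le a$ for all $h\in\cH$.
\item An i.i.d.\ sample from $\cD_\cX$ of size at least $c_0(d\ln(1/a)+\ln(1/b))/a$ is $a$-faithful.
\end{enumerate}
\end{fact}
Part (ii) is the relative deviation bound for the class of symmetric differences of members of $\cH$, whose VC-dimension is $O(d)$.

\begin{defn}[Differential privacy \cite{DMNS06}]
An algorithm $\cA$ is $(\eps,\delta)$-differentially private if $\Pr[\cA(S)\in O]\le e^\eps\Pr[\cA(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ by replacing one record. If $\delta=0$, we call it $\eps$-differentially private.
\end{defn}

\begin{fact}[Exponential mechanism \cite{MT07}]\label{fact:em}
Draw $v$ from a fixed finite set $F$ with probability proportional to $e^{-q(v)}$. With probability at least $1-b$ we have $q(v)\le\min q+\ln(|F|/b)$. If replacing one record changes every score by at most $\eps/2$, then the draw is $\eps$-differentially private.
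\end{fact}

\begin{defn}[Private classification-query release \cite{NB20}]\label{def:pcqr}
An online algorithm is an $(\eps,\delta,\alpha,\beta,n,m)$-$\pcqr$ algorithm for $\cH$ if the following hold.
\begin{enumerate}[nosep]
\item For every sequence of $m$ queries, the answers $(\hy_1,\ldots,\hy_m)$ are $(\eps,\delta)$-differentially private with respect to the $n$ input records.
\item For every $\cD$, if $S\sim\cD^n$ and $((\tx_t,\ty_t))_{t\le m}\sim\cD^m$ are independent, then with probability at least $1-\beta$ we have $\frac1m\sum_{t\le m}\ind(\hy_t\ne\ty_t)\le\gamma+\alpha$. The labels $\ty_t$ are never shown to the algorithm.
\end{enumerate}
\end{defn}
When $\delta=0$, the first condition also covers adaptively chosen queries. Indeed, once the analyst's coins are fixed, each answer sequence determines a single query sequence.

\subsection{Previous work on private classification-query release \cite{NB20}}

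We record the earlier bounds for comparison. Our proofs do not use them.

\begin{thm}[\cite{NB20}, abridged]
For $\delta>0$ and $m$ sufficiently large in terms of $\alpha$ and $\beta$, there is an $(\eps,\delta,\alpha,\beta,n,m)$-$\pcqr$ algorithm for $\cH$ with
\[
n=\tO\left(\frac{d}{\eps\alpha^2}+\frac{d}{\eps\alpha}\sqrt{\min(m\alpha,\,d)}\right),
\]
where $\tO$ also hides powers of $\log(1/\delta)$.
\end{thm}
Some lower bound on $m$ is forced by Definition~\ref{def:pcqr}. If the labels are fair coins, every algorithm makes $\mathrm{Bin}(m,1/2)$ mistakes. So for small $\beta$ the definition can be met only when $m=\Omega(1/\alpha^2)$, and the range $m=\Omega(\log(1/\alpha\beta)/\alpha)$ stated in \cite{NB20} should be read with this restriction. We will state our guarantee for all $m\ge1$, with the sampling fluctuation shown explicitly.

\section{Purely Private Release of Classification Queries in the Agnostic PAC Setting}\label{sec:first}

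In this section we answer the first $M=\tO(d/\alpha)$ queries with pure privacy, using $\tO(d/\alpha^2+d/(\eps\alpha))$ examples.

\subsection*{Overview}

Section~\ref{sec:pure} turns any sufficiently smooth prediction rule into a $(\ln16)$-differentially private algorithm, which imitates the rule on runs that are stable under deletions. Section~\ref{sec:rule} constructs a rule on $N=\tO(d/\alpha)$ records whose runs are stable with high probability. Section~\ref{sec:alg} adds subsampling and relabeling, which bring the privacy parameter down to $\eps$ and handle label noise.

Given $\alpha,\beta\in(0,1)$, put
\[
\alpha_0=\frac{\alpha}{250},\qquad \beta_0=\frac{\beta}{20},\qquad \Lambda=\Big\lceil c_1\ln\frac{d}{\alpha_0\beta_0}\Big\rceil,\qquad \mu=10^{-4}\Lambda^{-10}.
\]
Let $M=2^L$ be the least power of two with $M\ge2c_0d\Lambda/\alpha_0$, and put
\[
B=256\Lambda^4/\mu^2,\qquad N=296\,BM=O(d\Lambda^{25}/\alpha).
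\]
We have $2NM/\beta_0=O(\Lambda^{26}e^{2\Lambda/c_1})$ and $\Lambda\ge c_1$. We may therefore fix the absolute constant $c_1\ge1$ so that
\begin{equation}\label{eq:Lambda}
2^\Lambda\ge 2NM/\beta_0 .
\end{equation}
In particular $L+1\le\Lambda$. From now on \emph{faithful} means $\alpha_0$-faithful. By Fact~\ref{fact:uc}, an i.i.d.\ sample of size at least $M$ is faithful except with probability $e^{-\Lambda}$.

\subsection{From deletion stability to pure privacy: A generic reduction}\label{sec:pure}

This subsection uses only \eqref{eq:Lambda}, the value of $\mu$, and the fact that $M=2^L\ge2$.

A \emph{partial dataset} $T$ is a list of $N$ positions, some holding a record and the others empty. We write $T'\subseteq T$ if $T'$ is obtained from $T$ by deleting records, and $T-i$ for the result of emptying position $i$. Records keep their positions. A \emph{rule} assigns to each $T$, each $t\in[M]$ and each query prefix $\tx_1,\ldots,\tx_t$ a distribution $p_t^T$ with support $\{0,1\}$. The rule is \emph{smooth} if we always have
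\[
\big|\ln p_t^T(y)-\ln p_t^{T-i}(y)\big|\le\mu .
\]
Fix a smooth rule. The quantities below are defined for a given \emph{transcript}, that is, a sequence of queries together with a sequence of answers $y_1,y_2,\ldots$. We omit the transcript from the notation. Intervals are intervals of integers in $[M]$. Put $\ell_t(T)=\ln p_t^T(y_t)$ and $\ell_I(T)=\sum_{t\in I}\ell_t(T)$.

\paragraph{Instability:} A \emph{schedule} $\sigma$ is a set of pairs $(i,J)$, where $i\in[N]$ and $J$ is a nonempty interval. Such a pair means that position $i$ is emptied during $J$. Let $T^\sigma_t$ be what is left of $T$ in round $t$, and let $\ell_I(T^\sigma)=\sum_{t\in I}\ell_t(T^\sigma_t)$. The \emph{instability} of $T$ on an interval $I$ is
\[
\Delta_I(T)=\max_{\sigma,\tau}\left\{\frac{\ell_I(T^\sigma)-\ell_I(T^\tau)}{\mu}-|\sigma|-|\tau|\right\}\ \ge0 .
\]
Smoothness gives $\Delta_I(T)=0$ when $|I|\le1$. Taking one of the two schedules to be empty gives
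\begin{equation}\label{eq:dev}
|\ell_I(T^\sigma)-\ell_I(T)|\le\mu\,(\Delta_I(T)+|\sigma|).
\end{equation}
Conversely, if $|\ell_I(T^\sigma)-\ell_I(T)|\le\mu|\sigma|$ for all $\sigma$, then $\Delta_I(T)=0$. Inserting one record may increase $\Delta_I$ a great deal, so we also define
\[
k_I(T)=\min_{C\subseteq T}\big\{|T\setminus C|+\Delta_I(C)\big\},\qquad\text{which satisfies}\qquad k_I(T)\le k_I(T-i)+1 .
\]

\paragraph{Following a stable subset:} A \emph{window} of level $j\in\{0,\ldots,L\}$ is an interval of the form $\{r2^j+1,\ldots,(r+1)2^j\}$. The windows form a binary tree with root $[M]$. Those of level $0$ are \emph{leaves}, and the others are \emph{internal}. Put
\[
K_0=7\Lambda^2,\qquad K=7\Lambda^3,\qquad \rho=\frac1\Lambda,\qquad \eta=\frac1{6\Lambda^2},\qquad E=\frac1{10\Lambda^2}.
\]
A \emph{candidate} for $T$ is a $C\subseteq T$ with $|T\setminus C|\le K$. Its weight is $\nu(C)=(\beta_0/2N)^{|T\setminus C|}$. Each weight is at least $e^{-K\Lambda}$, and the weights sum to at most $(1+\beta_0/2N)^N\le e^{\beta_0/2}$.

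A candidate $C$ is \emph{live} in round $t$ for a window $J\ni t$ if $\Delta_{J\cap[1,t)}(C)\le K$. Let $J_t$ be the longest window containing $t$ that has a live candidate. It exists because the leaf $\{t\}$ has one. Let $\cC_t$ be the set of live candidates for $J_t$, and let $s=\min J_t$. We predict with the mixture
\begin{equation}\label{eq:mix}
\tp_t^T=\frac{\sum_{C\in\cC_t}\nu(C)\,e^{\ell_{[s,t)}(C)}\,p_t^C}{\sum_{C\in\cC_t}\nu(C)\,e^{\ell_{[s,t)}(C)}} .
\end{equation}
It depends only on $T$, the first $t$ queries and the first $t-1$ answers. Put $\tl_t(T)=\ln\tp_t^T(y_t)$ and $\tl_I=\sum_{t\in I}\tl_t$.

\paragraph{Halting probabilities:} Let $\psi(z)=\min\{1,\ \eta\ln(1+e^{z+1/\eta})\}$. This function is positive, nondecreasing and $\eta$-Lipschitz, and
\begin{equation}\label{eq:psi}
\psi(0)=1,\qquad \psi(z+1)\le e\,\psi(z),\qquad \psi(-K_0)\le\eta e^{-\Lambda^2}\le\frac{\eta\beta_0}{2M}.
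\end{equation}
For an internal window $I$ of level $j$, put
\[
K_I=(L+1-j)K_0\in[K_0,K],\qquad \phi_I(T)=\psi\big(k_I(T)-K_I\big).
\]
For a leaf, let $\lambda_{\{t\}}=\tl_t$. For an internal window $I$ with halves $I_1,I_2$, define
\begin{align}
\lambda_I(T)&=\min_{T'\subseteq T}\big\{\lambda_{I_1}(T')+\lambda_{I_2}(T')-\phi_I(T')+\rho\,|T\setminus T'|\big\},\label{eq:lambda}\\
\chi_I(T)&=\lambda_{I_1}(T)+\lambda_{I_2}(T)-\lambda_I(T).\nonumber
\end{align}
Both are determined by $T$ and the transcript up to the end of $I$. Taking $T'=T$ shows that $\chi_I(T)\ge\phi_I(T)>0$. By induction on the level,
\begin{equation}\label{eq:survive}
\lambda_I(T)=\tl_I(T)-\sum_{\text{internal }J\subseteq I}\chi_J(T).
\end{equation}

\begin{algorithm}[H]
\caption{$\Apure$: Purely private imitation of a smooth rule}
\begin{algorithmic}[1]
\REQUIRE A list $R$ of $N$ records, a smooth rule $p$, online queries $\tx_1,\ldots,\tx_M$.
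\STATE Keep each record of $R$ independently with probability $1/2$. Call the result $T$.
\FOR{$t=1,\ldots,M$}
\STATE Draw $y_t\sim\tp_t^T$ and output it.
\FOR{each internal window $I$ with $\max I=t$, shortest first}
\STATE With probability $1-e^{-\chi_I(T)}$, halt and answer $0$ in all remaining rounds.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}[Guarantees of $\Apure$]\label{lem:pure}
For every smooth rule and every query sequence, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Apure$ is $(\ln16)$-differentially private.
\item If $T$ and $y\in\{0,1\}^M$ are such that $\Delta_{[M]}(T)=0$, then conditionally on $T$ the algorithm outputs $y$ with probability at least $e^{-\beta_0}\prod_{t}p_t^T(y_t)$.
\end{enumerate}
\end{lem}

The proof rests on three claims, which hold for every transcript and every $T$. We prove Claims~\ref{clm:super} and~\ref{clm:floor} after the lemma, and Claim~\ref{clm:track} in Appendix~\ref{app:track}.

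\begin{claim}[Superadditivity]\label{clm:super}
Let $I_1,\ldots,I_r$ be disjoint subintervals of $I$. Let $\sigma$ be a schedule such that $T_t^\sigma$ has a constant value $T_j$ for $t\in I_j$. Then $\sum_j\Delta_{I_j}(T_j)\le\Delta_I(T)+2|\sigma|$. In particular, $\Delta_J(T)\le\Delta_I(T)$ whenever $J\subseteq I$.
\end{claim}

\begin{claim}[Tracking]\label{clm:track}
Let $J$ be a window, and let $C$ be a candidate for $T$ with $\Delta_J(C)\le K$. Then $|\tl_J(T)-\ell_J(C)|\le E$. Moreover, if $\Delta_{[M]}(T)=0$, then $\tl_{[M]}(T)\ge\ell_{[M]}(T)-\beta_0/2$.
\end{claim}

\begin{claim}[No extra halting]\label{clm:floor}
If $I$ is an internal window and $k_I(T)\le K_I$, then $\chi_I(T)=\phi_I(T)$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:pure}]
(i) Every window $I$ satisfies
\begin{equation}\label{eq:onesided}
\lambda_I(T)\le\lambda_I(T-i)+\rho .
\end{equation}
For internal windows this follows from \eqref{eq:lambda}, since every subset of $T-i$ is a subset of $T$. For leaves, \eqref{eq:mix} and smoothness give $|\tl_t-\ell_t|\le K\mu$, so the difference is at most $(2K+1)\mu\le\rho$.

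Let the \emph{outcome} of a run consist of the answers drawn and the window at which the algorithm halts, if any. The outcome determines the output. Let $Q_T$ be its law given $T$. By \eqref{eq:survive}, drawing $y_1,\ldots,y_M$ and never halting has probability $e^{\lambda_{[M]}(T)}$. Likewise, drawing $y_1,\ldots,y_t$ and halting at a window $I$ with $\max I=t$ has probability
\begin{equation}\label{eq:halt}
\big(1-e^{-\chi_I(T)}\big)\prod_{J}e^{\lambda_J(T)} .
\end{equation}
Here $J$ ranges over the two halves of $I$ and the maximal windows contained in $[1,\min I)$. There are at most $L+1\le\Lambda$ of these.

We have $1-e^{-\chi_I(T)}\le\phi_I(T)$. If $k_I(T)\le K_I$ this follows from Claim~\ref{clm:floor}, and otherwise $\phi_I(T)=1$. Using \eqref{eq:psi}, then $z\le2(1-e^{-z})$ for $z\in[0,1]$, and then $\phi_I\le\chi_I$, we get
\[
1-e^{-\chi_I(T)}\le\phi_I(T)\le e\,\phi_I(T-i)\le2e\big(1-e^{-\chi_I(T-i)}\big).
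\]
Together with \eqref{eq:onesided} and \eqref{eq:halt}, this shows that $Q_T\le2e\cdot e^{\rho\Lambda}\,Q_{T-i}\le15\,Q_{T-i}$ pointwise.

Now let $R,R'$ differ at position $i$. Condition on the coins of the other positions, and let $T_0$ consist of the records they keep. Position $i$ is dropped with probability $1/2$. Hence under either input, the law of the outcome lies pointwise between $\frac12Q_{T_0}$ and $\frac{1+15}2Q_{T_0}$. The ratio of the two laws is at most $16$.

(ii) By Claim~\ref{clm:super}, $k_I(T)=0$ for every window $I$. By Claim~\ref{clm:floor} and \eqref{eq:psi}, each of the $M-1$ internal windows has $\chi_I(T)=\phi_I(T)\le\beta_0/(2M)$. So \eqref{eq:survive} and Claim~\ref{clm:track} give $\lambda_{[M]}(T)\ge\ell_{[M]}(T)-\beta_0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:super}]
Let $\sigma_j,\tau_j$ attain $\Delta_{I_j}(T_j)$. By intersecting their intervals with $I_j$, we may assume that they act only inside $I_j$. Put $\sigma'=\sigma\cup\bigcup_j\sigma_j$ and $\tau'=\sigma\cup\bigcup_j\tau_j$. These two schedules have the same effect outside $\bigcup_jI_j$, so
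\[
\ell_I(T^{\sigma'})-\ell_I(T^{\tau'})=\sum_j\big(\ell_{I_j}(T_j^{\sigma_j})-\ell_{I_j}(T_j^{\tau_j})\big).
\]
Also $|\sigma'|+|\tau'|\le2|\sigma|+\sum_j(|\sigma_j|+|\tau_j|)$. Substituting $\sigma',\tau'$ in the definition of $\Delta_I(T)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:floor}]
We unroll \eqref{eq:lambda}. A \emph{nested family} assigns to each internal window $J\subseteq I$ a set $T_J\subseteq T_{\mathrm{par}(J)}$, where $\mathrm{par}(J)$ is the parent of $J$ and $T_{\mathrm{par}(I)}$ stands for $T$. Each leaf inherits the set of its parent. The \emph{cost} of the family is $c=\sum_J|T_{\mathrm{par}(J)}\setminus T_J|$. Then $\lambda_I(T)$ is the minimum, over nested families, of
\begin{equation}\label{eq:unroll}
\sum_{t\in I}\tl_t(T_{\{t\}})-\sum_{\text{internal }J\subseteq I}\phi_J(T_J)+\rho c .
\end{equation}
The family of cost $0$ has value $\tl_I(T)-\sum_J\phi_J(T)$. It suffices to show that this family attains the minimum. Indeed, \eqref{eq:survive} then gives $\sum_J\chi_J(T)=\sum_J\phi_J(T)$, and $\chi_J(T)\ge\phi_J(T)$ for every $J$.

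Fix a family of cost $c\ge1$. Let $\sigma$ consist of the $c$ pairs $(i,J)$ such that position $i$ is emptied in passing from $T_{\mathrm{par}(J)}$ to $T_J$. Let $C$ attain $k_I(T)$, so that $|T\setminus C|+\Delta_I(C)\le K_I\le K$. Put $C_J=C\cap T_J$. Then $|T_J\setminus C_J|\le|T\setminus C|$ and $C_{\{t\}}=C^\sigma_t$. Apply Claim~\ref{clm:super} to $C$, with the pairs of $\sigma$ whose windows have level at least $j$. For each level $j$ this gives
\begin{equation}\label{eq:level}
\sum_{J\subseteq I\text{ of level }j}\Delta_J(C_J)\le\Delta_I(C)+2c .
\end{equation}

\emph{The second sum in \eqref{eq:unroll}.} Let $r_J=(\Delta_J(C_J)-\Delta_I(C))_+$. Instabilities are nonnegative, so by \eqref{eq:level} the $r_J$ of one level sum to at most $2c$. Moreover,
\[
k_J(T_J)\le|T\setminus C|+\Delta_J(C_J)\le k_I(T)+r_J .
\]
Hence $\phi_I(T_I)\le\phi_I(T)+\eta r_I$. For internal $J\subsetneq I$ we have $K_J\ge K_I+K_0\ge k_I(T)+K_0$, and so $\phi_J(T_J)\le\psi(-K_0)+\eta r_J$. Summing and using \eqref{eq:psi},
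\begin{equation}\label{eq:floors}
\sum_J\phi_J(T_J)\le\phi_I(T)+\eta+2\eta Lc\le\phi_I(T)+\rho c/2 .
\end{equation}

\emph{The first sum in \eqref{eq:unroll}.} Mark an internal window $J\subseteq I$ if it strictly contains the window of some pair in $\sigma$, or if $\Delta_J(C_J)>K$. On each level, at most $c$ windows are marked for the first reason. If $r\ge1$ windows of a level are marked for the second reason, then \eqref{eq:level} gives $rK<K+2c$, so $r\le c$. Thus at most $2Lc$ windows are marked.

Starting from $I$, split marked windows into halves until no piece is marked. This partitions $I$ into at most $1+2Lc$ windows. On each piece $J$ we have $T_{\{t\}}=T_J$ for all $t\in J$, the set $C_J$ is a candidate for $T_J$, and $\Delta_J(C_J)\le K$. (For a leaf the instability is $0$.) Apply Claim~\ref{clm:track} to each piece, then \eqref{eq:dev}, and then Claim~\ref{clm:track} to $I$:
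\begin{align*}
\sum_{t\in I}\tl_t(T_{\{t\}})&\ge\ell_I(C^\sigma)-(1+2Lc)E\\
&\ge\ell_I(C)-\mu(K+c)-(1+2Lc)E\\
&\ge\tl_I(T)-\mu(K+c)-(2+2Lc)E .
\end{align*}
Since $\mu(K+1)\le E$, the total loss is at most $5LcE\le\rho c/2$.

Combining this with \eqref{eq:floors}, the value \eqref{eq:unroll} is at least $\tl_I(T)-\phi_I(T)$. This is at least the value of the family of cost $0$.
\end{proof}

\subsection{A prediction rule that is stable under deletions}\label{sec:rule}

Divide the $N$ positions into $B$ blocks. Each block has $288M$ \emph{training} positions and $8M$ \emph{reference} positions. Labels at reference positions are ignored. Call $T$ \emph{balanced} if, in every block, at least $72M$ training positions and at least $2M$ reference positions are occupied.

For a partial dataset $T$, let $T^{(b)}$ be the multiset of its training records in block $b$. Let $W_{b,t}$ be the multiset consisting of its reference points in block $b$ and the queries $\tx_1,\ldots,\tx_t$. Let $f_{b,t}^T$ minimize
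\begin{equation}\label{eq:obj}
G(f)=\sum_{(x,y)\in T^{(b)}}|f(x)-y|+\sum_{x\in W_{b,t}}\big(f(x)-\tfrac12\big)^2
\end{equation}
over finite convex combinations $f$ of members of $\cH$. Only finitely many values of $f$ matter, and they range over a polytope, so the minimum is attained. The first sum is affine in $f$, because $f$ takes values in $[0,1]$. By strict convexity of the second sum, the values of the minimizer on $W_{b,t}$ are unique. Define the rule by
\begin{equation}\label{eq:rule}
g_{b,t}(T)=f_{b,t}^T(\tx_t),\qquad \theta_t(T)=4\Lambda\Big(\frac1B\sum_{b=1}^Bg_{b,t}(T)-\frac12\Big),\qquad p_t^T(y)=\frac{e^{y\theta_t(T)}}{1+e^{\theta_t(T)}} .
\end{equation}

\begin{lem}[Stability of the rule]\label{lem:stable}
The rule \eqref{eq:rule} is smooth. Moreover, fix a balanced set of occupied positions and arbitrary training records. Let the reference points and the queries be i.i.d.\ from $\cD_\cX$, and given these, draw the answers $y_t\sim p_t^T$ independently. Then $\Delta_{[M]}(T)=0$ with probability at least $1-\beta_0$.
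\end{lem}

We use the following form of the reverse martingale argument of \cite{ACSZ23}. Its proof follows that of the lemma.

\begin{claim}\label{clm:exch}
Let $v_1,\ldots,v_{r+M}$ be i.i.d., and let $V_t$ be the multiset of the first $r+t$ of them. Let $Y_t=\varphi_t(V_t,v_{r+t})$, where $\varphi_t$ takes values in $[0,1]$ and $\frac1{|V|}\sum_{v\in V}\varphi_t(V,v)\le\pi$ for every $V$ of size $r+t$. Then $\E Y_t\le\pi$, and $\E\exp(Y_1+\cdots+Y_m)\le e^{2\pi m}$ for every $m\le M$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
A deletion affects one block, so it changes $\theta_t$ by at most $4\Lambda/B\le\mu$. Since $\ln p_t^T(y)$ is $1$-Lipschitz in $\theta_t$, the rule is smooth.

\emph{Step 1: a deterministic bound.} Fix $b$ and $t$, and delete at most $c$ records. Let $G,f$ be the objective and minimizer before the deletion. Let $G',f',W'$ be the objective, minimizer and multiset $W_{b,t}$ after it. Each deleted term lies in $[0,1]$, so $0\le G-G'\le c$. First-order optimality of $f'$, followed by optimality of $f$, gives
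\begin{equation}\label{eq:convex}
\sum_{x\in W'}(f(x)-f'(x))^2\le G'(f)-G'(f')\le G(f)-G(f')+c\le c .
\end{equation}

\emph{Step 2: summing over the queries.} Let $\sigma$ be a schedule with $c\ge1$ pairs, all at positions of block $b$. Put
\[
D_b(\sigma)=\sum_{t\le M}\big(g_{b,t}(T^\sigma_t)-g_{b,t}(T)\big)^2 .
\]
We show that $\E e^{D_b(\sigma)}\le e^{2c}$. This is clear if $c>M$. Otherwise, condition on the reference points at positions that appear in $\sigma$. At least $M$ other reference points remain in the block. List them, followed by the queries, as the sequence $(v_j)$ of Claim~\ref{clm:exch}. The two objectives in round $t$ depend on this sequence only through $V_t$, and both regularizers include all of $V_t$. By \eqref{eq:convex}, the claim applies to the squared difference of the two minimizers, with $\pi=c/M$. This proves the bound.

By Markov's inequality, $\Pr[D_b(\sigma)>4\Lambda c]\le e^{-2\Lambda c}$. There are at most $(NM^2)^c$ schedules of size $c$, so by \eqref{eq:Lambda},
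\begin{equation}\label{eq:union}
\sum_{\sigma\ne\emptyset}e^{-2\Lambda|\sigma|}\le\sum_{c\ge1}(\beta_0^2/4)^c\le\beta_0/3 .
\end{equation}
Hence, except with probability $\beta_0/3$, we have $D_b(\sigma)\le4\Lambda|\sigma|$ for every $b$ and every schedule $\sigma$ confined to block $b$. Fix data and queries with this property.

\emph{Step 3: the likelihood.} Let $\sigma$ be any schedule of size $c\ge1$, and put $z_t=\theta_t(T^\sigma_t)-\theta_t(T)$. Split $\sigma$ by blocks into $\sigma_1,\ldots,\sigma_B$. By convexity of the square,
\[
\sum_tz_t^2\le\frac{16\Lambda^2}{B}\sum_bD_b(\sigma_b)\le\frac{64\Lambda^3c}{B}=\frac{\mu^2c}{4\Lambda}.
\]
The second derivative of $\ln(1+e^\theta)$ lies in $[0,1/4]$. Therefore
\[
\Big|\ell_{[M]}(T^\sigma)-\ell_{[M]}(T)-\sum_tz_t\big(y_t-p_t^T(1)\big)\Big|\le\frac18\sum_tz_t^2\le\frac{\mu c}2 .
\]
The $z_t$ do not depend on the answers. By Hoeffding's inequality,
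\[
\Pr\Big[\Big|\sum_tz_t\big(y_t-p_t^T(1)\big)\Big|>\frac{\mu c}2\Big]\le2e^{-2\Lambda c}.
\]
By \eqref{eq:union}, except with probability $2\beta_0/3$, every schedule satisfies $|\ell_{[M]}(T^\sigma)-\ell_{[M]}(T)|\le\mu|\sigma|$. This means that $\Delta_{[M]}(T)=0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:exch}]
Condition on $V_t$ and on $v_{r+t+1},\ldots,v_{r+M}$. This determines $Y_{t+1},\ldots,Y_M$, and leaves $v_{r+t}$ uniformly distributed in $V_t$. So the conditional mean of $Y_t$ is at most $\pi$, and that of $e^{Y_t}\le1+2Y_t$ is at most $e^{2\pi}$. Apply this for $t=1,\ldots,m$ in turn.
\end{proof}

\subsection{A purely private classification-query release algorithm}\label{sec:alg}

Let $P\subseteq[N]$ be the set of training positions. Put
\[
n_1=\Big\lceil\frac{1000N}{\eps}\Big\rceil,\qquad n_2=\Big\lceil\max\Big\{\frac{2N}{\eps},\ \frac{c_0(d+\ln(1/\beta_0))}{\alpha_0^2}\Big\}\Big\rceil .
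\]
The algorithm below subsamples, relabels using the score of Li, Wang and Ye \cite{LWY25}, and then calls $\Apure$.

\begin{algorithm}[H]
\caption{$\Afirst$: Purely private release of the first $M$ queries}
\begin{algorithmic}[1]
\REQUIRE Private datasets $S_1,S_2$ of sizes $n_1,n_2$, the class $\cH$, online queries $\tx_1,\ldots,\tx_M$.
\STATE Draw an ordered list $R=((x_i,y_i))_{i\le N}$ from $S_1$, uniformly without replacement.
\STATE Draw $\bv\in\Pi_\cH((x_i)_{i\in P})$ with probability proportional to $e^{-q(\bv)}$, where
\[
q(\bv)=\min_{h\in\cH}\Big\{\sum_{i\in P}\ind(h(x_i)\ne v_i)+|P|\cdot\herr(h;S_2)\Big\}.
\]
\STATE Replace the label at each position $i\in P$ by $v_i$.
\STATE Answer the queries by running $\Apure$ on the relabeled list, with the rule \eqref{eq:rule}.
\end{algorithmic}
\end{algorithm}

For the analysis, let $\hh\in\cH$ realize $\bv$. We choose it as a function of $\bv$ and $(x_i)_{i\in P}$ alone.

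\begin{thm}\label{thm:first}
For all $\eps,\alpha,\beta\in(0,1)$, the algorithm $\Afirst$ is $\eps$-differentially private and uses
\[
n_1+n_2=O\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d}{\eps\alpha}\log^{25}\frac{2d}{\alpha\beta}\right)
\]
examples. If the examples and the labeled queries are i.i.d.\ from $\cD$, then $\Pr[\hy_t\ne\ty_t]\le\gamma+\alpha+\beta$ for every $t\le M$.
\end{thm}

The sample size follows from the choice of parameters. The other assertions follow from the next two lemmas. In particular, parts (i) and (ii) of Lemma~\ref{lem:acc} bound the error probability by $\gamma+31\alpha_0+7\beta_0$.

\begin{lem}[Privacy guarantee of $\Afirst$]\label{lem:priv}
For every query sequence, $\Afirst$ is $\eps$-differentially private with respect to $(S_1,S_2)$.
\end{lem}

\begin{proof}
We follow the arguments of \cite{BNS15,LWY25}. Replacing a record of $S_2$ changes each score by at most $|P|/n_2\le\eps/2$, and $S_2$ is used nowhere else. This case follows from Fact~\ref{fact:em}.

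Now fix $S_2$ and an output. We first show that replacing the record at one position $i$ of $R$ changes the probability of that output by a factor of at most $500$. If $i\notin P$, the law of $\bv$ is unchanged, and Lemma~\ref{lem:pure} gives a factor $16$. If $i\in P$, group the dichotomies by their restriction $\bw$ to $P\setminus\{i\}$. Let $q_0(\bw)$ be the score with the $i$th indicator omitted. Neither the set of restrictions nor $q_0$ depends on record $i$. Each $\bw$ has one or two extensions, and their scores lie in $[q_0(\bw),q_0(\bw)+1]$. So the total weight of $\bw$ lies between $e^{-1}e^{-q_0(\bw)}$ and $2e^{-q_0(\bw)}$, and its probability changes by a factor of at most $(2e)^2$. Given $\bw$, the two relabeled lists can differ only at position $i$. The total factor is at most $16(2e)^2<500$.

Finally we account for the subsampling, as in \cite{KLNRS08}. Let $S_1,S_1'$ differ in one record. That record is drawn with probability $\zeta=N/n_1\le\eps/1000$. Let $\pi_0$ be the probability of the output given that it is not drawn; this is the same for both datasets. If it is drawn, exchanging it for a uniformly chosen undrawn record gives a uniform list that avoids it. So the probability of the output given that it is drawn is at most $500\pi_0$. Both unconditional probabilities therefore lie in $[(1-\zeta)\pi_0,\,(1-\zeta+500\zeta)\pi_0]$, and they are within a factor $1+1000\zeta\le e^\eps$ of each other.
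\end{proof}

\begin{lem}[Accuracy guarantee of $\Afirst$]\label{lem:acc}
Let the examples and the labeled queries be i.i.d.\ from $\cD$. Then $\hh$ is independent of the labeled queries, and the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item With probability at least $1-3\beta_0$, $\err(\hh)\le\gamma+6\alpha_0$.
\item For each $t\le M$, $\Pr[\hy_t\ne\hh(\tx_t)]\le25\alpha_0+4\beta_0$.
\item For each $m\le M$, with probability at least $1-6\beta_0$,
\[
\sum_{t\le m}\ind(\hy_t\ne\hh(\tx_t))\le98\alpha_0m+9\ln(1/\beta_0).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The list $R$ is i.i.d.\ from $\cD$. The hypothesis $\hh$ depends only on the training points, on $S_2$ and on internal coins. So the reference points and the labeled queries remain i.i.d.\ when we condition on $\hh$, on the training records and on the set of positions kept by $\Apure$.

(i) Let $e^*=\min_h\herr(h;S_2)$. The least score is $|P|e^*$, and
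\[
\ln\big(|\Pi_\cH((x_i)_{i\in P})|/\beta_0\big)\le(d+1)\Lambda\le\alpha_0|P|.
\]
By Facts~\ref{fact:uc} and~\ref{fact:em}, the following three events hold together except with probability $3\beta_0$: we have $q(\bv)\le|P|(e^*+\alpha_0)$; the points $(x_i)_{i\in P}$ are faithful; and all errors on $S_2$ are within $\alpha_0$ of the true errors. Let $h$ attain $q(\bv)$. Then
\[
\hdis(h,\hh;(x_i)_{i\in P})+\herr(h;S_2)\le e^*+\alpha_0 .
\]
The first term is at most $\alpha_0$, so $\dis(h,\hh)\le3\alpha_0$. Also $\err(h)\le e^*+2\alpha_0\le\gamma+3\alpha_0$. The triangle inequality gives (i).

(ii) and (iii). Consider an \emph{ideal run}, which uses the same $T$ and the same queries but draws its answers independently from $p_t^T$. By Hoeffding's inequality, $T$ is unbalanced with probability at most $2Be^{-M}\le\beta_0$. By Lemma~\ref{lem:pure}(ii), given $T$ and the queries, the total variation distance between the real and ideal answers is at most $\beta_0$ plus the ideal probability that $\Delta_{[M]}(T)>0$. By Lemma~\ref{lem:stable}, we can therefore couple the two runs so that, except with probability $3\beta_0$, the set $T$ is balanced and all answers agree.

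Given that $T$ is balanced, the points of each $T^{(b)}$ and each $W_{b,t}$ form an i.i.d.\ sample of size at least $M$. All of these samples are faithful except with probability $B(M+1)e^{-\Lambda}\le\beta_0$. So, at a total cost of $4\beta_0$ in probability, it suffices to bound the disagreements of the ideal run on the event that $T$ is balanced and all these samples are faithful.

Suppose that $T$ is balanced, and that the points of $T^{(b)}$ and $W=W_{b,t}$ are both faithful. Let $f=f^T_{b,t}$. Let $e_1$ and $e_2$ be the averages of $|f-\hh|$ over the points of $T^{(b)}$ and over $W$, respectively. The function $|f-\hh|$ is a convex combination of functions $\ind(h\ne\hh)$ with $h\in\cH$. Hence faithfulness gives $e_2\le4e_1+3\alpha_0$. The training labels are given by $\hh$, so $G(f)\le G(\hh)=|W|/4$. This yields
\[
72M\,e_1\le\sum_{x\in W}f(x)(1-f(x))\le|W|\,e_2\le9M\,e_2 .
\]
Thus $e_1\le e_2/8$, and so $e_2\le6\alpha_0$.

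Let $Y_{b,t}=|g_{b,t}(T)-\hh(\tx_t)|$ if the assumptions of the previous paragraph hold, and let $Y_{b,t}=0$ otherwise. Under the conditioning described at the start of the proof, Claim~\ref{clm:exch} applies to each block with $\pi=6\alpha_0$. Put $\bar Y_t=\frac1B\sum_bY_{b,t}$. By linearity and Jensen's inequality,
\[
\E\bar Y_t\le6\alpha_0,\qquad \E\exp\Big(\sum_{t\le m}\bar Y_t\Big)\le e^{12\alpha_0m}.
\]
On the event under consideration, $\bar Y_t=\big|\frac1B\sum_bg_{b,t}(T)-\hh(\tx_t)\big|$. If $\bar Y_t\le1/4$, then by \eqref{eq:rule} the ideal answer differs from $\hh(\tx_t)$ with probability at most $e^{-\Lambda}\le\alpha_0$. So in all cases it differs with conditional probability at most $4\bar Y_t+\alpha_0$. Taking expectations proves (ii).

By Markov's inequality, $\sum_{t\le m}\bar Y_t\le12\alpha_0m+\ln(1/\beta_0)$ except with probability $\beta_0$. In that case, the number of disagreements is conditionally a sum of independent indicators with mean at most $49\alpha_0m+4\ln(1/\beta_0)$. Such a sum exceeds twice its mean plus $\ln(1/\beta_0)$ with probability at most $\beta_0$. This proves (iii).
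\end{proof}

\section{Answering Any Number of Classification Queries with Pure Privacy}

To continue past round $M$, we use the first $M$ queries as public data for the semi-private learner of \cite{BNS13,ABM19}. This step is taken from \cite{NB20}.

\begin{algorithm}[H]
\caption{$\Aall$: Purely private release of any number of queries}
\begin{algorithmic}[1]
\REQUIRE A private dataset $S$ of size $n_1+2n_2$, the class $\cH$, online queries $\tx_1,\tx_2,\ldots$
\STATE Split $S$ by position into $S_1,S_2,S_3$, of sizes $n_1,n_2,n_2$.
\STATE Answer the first $M$ queries with $\Afirst(S_1,S_2)$.
\STATE Form $\cH_0\subseteq\cH$ by taking one hypothesis for each dichotomy in $\Pi_\cH(\tx_1,\ldots,\tx_M)$.
\STATE Draw $\hpv\in\cH_0$ with probability proportional to $\exp(-N\cdot\herr(\hpv;S_3))$.
\STATE Answer each later query $\tx_t$ with $\hpv(\tx_t)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
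Let $\cH$ be any class with $\vc(\cH)=d$, and let $\eps,\alpha,\beta\in(0,1)$. The algorithm $\Aall$ uses
\[
n=O\left(\frac{d+\log(1/\beta)}{\alpha^2}+\frac{d}{\eps\alpha}\log^{25}\frac{2d}{\alpha\beta}\right)
\]
examples, and is $\eps$-differentially private for every query sequence of any length. Suppose that the examples and the labeled queries are i.i.d.\ from $\cD$, and put $\omega=\ln(20/\beta)$. Then the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $t\ge1$, $\Pr[\hy_t\ne\ty_t]\le\gamma+\alpha+\beta$.
\item For every $m\ge1$, with probability at least $1-\beta$,
\[
\frac1m\sum_{t\le m}\ind(\hy_t\ne\ty_t)\le\gamma+\frac\alpha2+\sqrt{\frac{2\gamma\omega}{m}}+\frac{11\omega}{m}.
\]
\end{enumerate}
In particular, $\Aall$ is an $(\eps,0,\alpha,\beta,n,m)$-$\pcqr$ algorithm for $\cH$ for every $m\ge44\omega/\alpha^2$. For distributions with $\gamma\le\alpha$, the same accuracy holds for every $m\ge44\omega/\alpha$.
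\end{thm}

\begin{proof}
Fix the queries, so that $\cH_0$ is fixed. The draw of $\hpv$ is $\eps$-differentially private by Fact~\ref{fact:em}, since $N/n_2\le\eps/2$. The two phases use disjoint records and independent coins, so privacy follows from Lemma~\ref{lem:priv}.

We turn to accuracy. We have $\ln(|\cH_0|/\beta_0)\le(d+1)\Lambda\le\alpha_0N$. So the following three events hold together except with probability $3\beta_0$: the first $M$ queries are faithful; all errors on $S_3$ are within $\alpha_0$ of the true errors; and $\herr(\hpv;S_3)\le\min_{h\in\cH_0}\herr(h;S_3)+\alpha_0$. By faithfulness, each $h\in\cH$ has disagreement at most $\alpha_0$ with its representative in $\cH_0$. Hence $\err(\hpv)\le\gamma+4\alpha_0$. Together with Theorem~\ref{thm:first}, this proves (i).

Let $h_t=\hh$ for $t\le M$, and $h_t=\hpv$ for $t>M$. Put $\bar\gamma=\gamma+6\alpha_0$ and
\[
X_t=\ind(h_t(\tx_t)\ne\ty_t)\cdot\ind(\err(h_t)\le\bar\gamma).
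\]
The pair $(\tx_t,\ty_t)$ is independent of $(h_t,X_1,\ldots,X_{t-1})$. So each $X_t$ has conditional mean at most $\bar\gamma$ given its predecessors. By Bernstein's inequality, except with probability $\beta_0=e^{-\omega}$,
\[
\sum_{t\le m}X_t\le\bar\gamma m+\sqrt{2\bar\gamma m\omega}+\omega\le(\gamma+9\alpha_0)m+\sqrt{2\gamma m\omega}+2\omega .
\]
Both $\hh$ and $\hpv$ have error at most $\bar\gamma$, except with probability $6\beta_0$. By Lemma~\ref{lem:acc}(iii), except with probability $6\beta_0$, at most $98\alpha_0m+9\omega$ of the first $m$ answers differ from $h_t(\tx_t)$. So with probability at least $1-13\beta_0\ge1-\beta$, the number of mistakes is at most
\[
(\gamma+107\alpha_0)m+\sqrt{2\gamma m\omega}+11\omega .
\]
Since $107\alpha_0\le\alpha/2$, this proves (ii). In the stated ranges of $m$, each of the last two terms in (ii) is at most $\alpha/4$.
\end{proof}

\paragraph{Near-optimality of the sample complexity bound:} The single-query lower bound of Dwork and Feldman \cite{DF18} and the classical agnostic lower bound both carry over to any number of queries. We include the short proof in Appendix~\ref{app:lower}.

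\begin{prop}\label{prop:lower}
Let $\vc(\cH)=d\ge2$, $\beta\le\alpha\le1/16$, $0\le\delta\le\eps\le1$ and $m\ge1$. Every $(\eps,\delta,\alpha,\beta,n,m)$-$\pcqr$ algorithm for $\cH$ has $n=\Omega\big(\frac d{\alpha^2}+\frac d{\eps\alpha}\big)$.
\end{prop}

Take $\beta=\alpha$, for example. For every class with $d\ge2$, every $\delta\in[0,\eps]$ and every $m\ge44\omega/\alpha^2$, the sample complexity of private classification-query release is then $\tilde\Theta\big(\frac d{\alpha^2}+\frac d{\eps\alpha}\big)$.

\begin{remark}
When $m\ge M/\alpha$, an average-error guarantee alone can be met by answering the first $M$ queries arbitrarily. Theorem~\ref{thm:main} does not rely on this. The algorithm is not told $m$, and part (i) applies to every individual answer, starting with the first.
\end{remark}

\appendix

\section{Proof of Claim~\ref{clm:track}}\label{app:track}

Put $\xi=6K\mu\le1$. We first compare two candidates $C_1,C_2$ for $T$. Suppose that both have instability at most $K$ on $[u,v)$. Each is within $K$ deletions of $C_1\cap C_2$, so \eqref{eq:dev} gives $|\ell_{[u,v)}(C_1)-\ell_{[u,v)}(C_2)|\le4K\mu$. By smoothness, round $v$ adds at most $2K\mu$. Hence
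\begin{equation}\label{eq:compare}
|\ell_{[u,v)}(C_1)-\ell_{[u,v)}(C_2)|\le\xi\qquad\text{and}\qquad|\ell_{[u,v]}(C_1)-\ell_{[u,v]}(C_2)|\le\xi .
\end{equation}

Now let $J$ and $C$ be as in the claim. By Claim~\ref{clm:super}, $C$ is live for $J$ in every round $t\in J$, so $J_t\supseteq J$. Also, a candidate that is live for a window in some round was live for it in all earlier rounds of that window. Hence $J_t$ can only shrink as $t$ runs through $J$. So $J$ splits into at most $L+1\le\Lambda$ intervals, on each of which $J_t$ is constant and $\cC_t$ can only shrink.

Fix one such interval $[u,v]$, and let $s=\min J_u$. For $t\in[u,v]$ put
\[
\nu_t=\sum_{C'\in\cC_t}\nu(C'),\qquad Z_t=\sum_{C'\in\cC_t}\nu(C')\,e^{\ell_{[s,t)}(C')},\qquad Z_t^+=\sum_{C'\in\cC_t}\nu(C')\,e^{\ell_{[s,t]}(C')}.
\]
By \eqref{eq:mix}, $\tl_t(T)=\ln(Z_t^+/Z_t)$. Therefore
\begin{equation}\label{eq:tele}
\tl_{[u,v]}(T)=\ln\frac{Z_v^+}{Z_u}+\sum_{t=u}^{v-1}\ln\frac{Z_t^+}{Z_{t+1}} .
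\end{equation}
Choose $C^*\in\cC_v\subseteq\cC_u$. By \eqref{eq:compare}, the first term of \eqref{eq:tele} is within $2\xi$ of $\ell_{[u,v]}(C^*)-\ln(\nu_u/\nu_v)$.

Again by \eqref{eq:compare}, the numbers $e^{\ell_{[s,t]}(C')}$ for $C'\in\cC_t$ are within a factor $e^\xi$ of each other. Splitting $Z_t^+$ into the sums over $\cC_{t+1}$ and $\cC_t\setminus\cC_{t+1}$ gives
\[
\frac{Z_t^+}{Z_{t+1}}=1+\kappa_t\Big(\frac{\nu_t}{\nu_{t+1}}-1\Big)\qquad\text{for some }\kappa_t\in[e^{-\xi},e^{\xi}].
\]
For $z\ge0$ and $\kappa>0$, concavity shows that $\ln(1+\kappa z)$ lies between $\ln(1+z)$ and $\kappa\ln(1+z)$. Since $|\kappa_t-1|\le2\xi$, the sum in \eqref{eq:tele} is within $2\xi\ln(\nu_u/\nu_v)$ of $\ln(\nu_u/\nu_v)$. The two terms $\ln(\nu_u/\nu_v)$ cancel. The bounds on the weights give $\ln(\nu_u/\nu_v)\le1+K\Lambda$.

Finally, $C$ and $C^*$ both have instability at most $K$ on $[u,v)$, so $|\ell_{[u,v]}(C^*)-\ell_{[u,v]}(C)|\le\xi$. Altogether,
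\[
|\tl_{[u,v]}(T)-\ell_{[u,v]}(C)|\le\xi(5+2K\Lambda)\le3K\Lambda\xi .
\]
Summing over at most $\Lambda$ intervals gives
\[
|\tl_J(T)-\ell_J(C)|\le18K^2\Lambda^2\mu=882\,\Lambda^8\mu\le E .
\]

For the second assertion, suppose that $\Delta_{[M]}(T)=0$. Then $T$ is live for $[M]$ in every round, so \eqref{eq:tele} holds with $[u,v]=[M]$. Every term of its sum is nonnegative, $Z_M^+\ge e^{\ell_{[M]}(T)}$, and $Z_1\le e^{\beta_0/2}$. Hence $\tl_{[M]}(T)\ge\ell_{[M]}(T)-\beta_0/2$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix a marginal $\cD_\cX$. From the given algorithm we build a single-query predictor $\cB(S,x)$. It picks $t\in[m]$ uniformly, submits $t-1$ fresh points from $\cD_\cX$, submits $x$, and returns the last answer. For each $x$ it is $(\eps,\delta)$-differentially private. For every distribution with this marginal, its expected error is at most $\gamma+\alpha+\beta\le\gamma+2\alpha$. Let $z_1,\ldots,z_d$ be shattered by $\cH$, and let $\bv\in\{0,1\}^d$ be uniformly random.

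\emph{The privacy term.} Give mass $8\alpha/(d-1)$ to each of $z_1,\ldots,z_{d-1}$, and the remaining mass to $z_d$. Label $z_i$ by $v_i$, so that $\gamma=0$. Replacing one record changes the probability of any output of $\cB$ by at most $1-e^{-\eps}+\delta\le2\eps$. For $i<d$, flipping $v_i$ changes $8\alpha n/(d-1)$ records in expectation. Averaging over $v_i$, we get
\[
\Pr[\cB(S,z_i)\ne v_i]\ge\frac12\Big(1-\frac{16\alpha\eps n}{d-1}\Big).
\]
Hence $2\alpha\ge4\alpha\big(1-16\alpha\eps n/(d-1)\big)$, which gives $n\ge(d-1)/(32\alpha\eps)$.

\emph{The statistical term.} Let $\cD_\cX$ be uniform on $z_1,\ldots,z_d$, and let the label of $z_i$ equal $v_i$ with probability $\frac12+4\alpha$. The expected excess error is $8\alpha$ times the average of $\Pr[\cB(S,z_i)\ne v_i]$ over $i$. Flipping $v_i$ changes the law of $S$ by $O(n\alpha^2/d)$ in Kullback--Leibler divergence. By Pinsker's inequality, the expected excess error is at least $4\alpha\big(1-O(\sqrt{n\alpha^2/d})\big)$. This is at most $2\alpha$ only if $n=\Omega(d/\alpha^2)$. \qed

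\end{document}
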